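# Incentivized Reinforcement Learning with the Sample Complexity of an Omniscient Principal

Claude

*Autonomous unpublished manuscript*

## Abstract

In incentivized reinforcement learning (RL), a principal explores an unknown Markov decision process by recommending policies to self-interested agents, who comply only when it is in their interest. With $S$ states, $A$ actions and horizon $H$, the best known guarantee for visiting everything reachable is exponential in $SAH$. The number of episodes that a given prior actually requires has remained open. We determine it up to a polynomial factor, for priors with independent, non-dominant rewards and an arbitrary distribution over transitions. Our algorithm matches a principal who knows the process in advance, so the sample complexity is governed by a one-shot Bayesian persuasion problem. A lower bound in terms of the same quantity holds for every prior. As a consequence, the exponent $SAH$ is necessary in the worst case. For full-support reward priors it falls to $SH$, and to $H$ once the number of actions is at least logarithmic in $SH$. All three exponents are tight.

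## 1 Introduction

Reinforcement learning is used in recommendation, navigation and treatment planning, where the learner gives advice and other people decide what to do. Such a learner faces two requirements: 1) sample efficiency, meaning that the environment is explored in few episodes; and 2) incentive compatibility, meaning that each user is willing to follow the advice. The two conflict, because one user bears the cost of exploring and later users receive the benefit.

Incentivized exploration resolves this conflict through information asymmetry (Kremer et al., 2014; Mansour et al., 2020). A principal sees past outcomes, while each agent sees only a recommendation. The principal can therefore hide rare exploratory recommendations among many good ones.

For bandits with independent priors, the sample complexity is well understood. Sellke and Slivkins (2021) give upper and lower bounds that are polynomially related for each prior. Their algorithm first explores an arm with tiny probability and then increases that probability geometrically. Later works treat combinatorial and linear bandits (Hu et al., 2022; Sellke, 2023; Schiffer and Sellke, 2025) or relax the behavioral assumptions (Ramalingam et al., 2026; Chakarov et al., 2026).

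Simchowitz and Slivkins (2024) extend the model to Markov decision processes (MDPs) with unknown transitions. For priors with independent rewards, their Hidden Hallucination algorithm visits every state, action and stage that can be reached with probability at least $\rho$. It takes $C^{-SAH}$ episodes times a polynomial. Here $C<1$ is the smallest prior probability that a mean reward falls below a threshold proportional to $\rho/H$. To our knowledge, this is still the best guarantee, and no prior-dependent characterization is known.

The bandit approach does not transfer directly. There are $A^{SH}$ policies, so their probabilities cannot be increased one at a time. Which policies are worth recommending depends on the unknown transitions. Moreover, agents may depart from a recommendation at rarely visited states, and the resulting gaps in the data can compound.

We overcome these difficulties by comparing the learner with an *omniscient* principal, who knows the MDP and only has to persuade the agents (Kamenica and Gentzkow, 2011). Our contributions are as follows.

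1. Let $\kappa$ be the largest probability per episode with which an omniscient principal can have each reachable state, action and stage visited. Our algorithm collects $n$ samples of each in $n/\kappa$ episodes times a polynomial (Corollary 4.3). The dependence on $1/\kappa$, which may be exponentially large, is linear.
2. For every prior, every algorithm needs $\Omega(n/\kappa)$ episodes (Theorem 5.1).
3. We identify three classes of priors with sample complexity $\exp(\Theta(SAH))$, $\exp(\Theta(SH))$ and $\exp(\Theta(H))$, up to polynomial factors (Propositions 4.4 and 5.2). Table 1 in Appendix A compares these rates with earlier work.

## 2 Problem Formulation

This section defines episodic MDPs, the incentive constraint and the exploration objective.

**Notation:** We write $[m]=\{1,\dots,m\}$ and $z_+=\max\{z,0\}$. The squared Hellinger distance is $\mathrm{Hel}^2(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2\le2$. The notation $\tilde O$ hides factors polylogarithmic in its argument. Ties between maximizers are broken in a fixed order.

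### 2.1 Episodic Markov Decision Processes

A *triple* is $e=(x,a,h)\in\mathcal E:=[S]\times[A]\times[H]$, and $d:=SAH$. A *model* is a pair $\mu=(P,r)$. Here $P$ contains the initial distribution and the next-state distribution of every triple, and $r\in[0,1]^{\mathcal E}$ contains the mean rewards. A visit to $e$ produces a Bernoulli$(r_e)$ reward and, independently, the next state. General rewards in $[0,1]$ reduce to this case, since the principal can replace each reward by a coin with that bias.

Let $\Pi$ be the set of deterministic Markov policies. Let $q^P_\pi(e)$ be the probability that $\pi$ visits $e$, so that the value of $\pi$ is $V_\mu(\pi)=\sum_eq^P_\pi(e)r_e$. A triple is *$\rho$-reachable* if $\max_\pi q^P_\pi(e)\ge\rho$.

**Distance between policies:** For $\pi,\pi'\in\Pi$, let $\Xi$ be the event that the trajectory contains a pair $(x,h)$ with $\pi(x,h)\ne\pi'(x,h)$. A trajectory outside $\Xi$ has the same probability under both policies, and a trajectory in $\Xi$ is possible under at most one. Hence $\Xi$ has the same probability $\Delta_P(\pi,\pi')$ under both, and this number is the total variation distance between their trajectory laws. With $R$ denoting the total reward,

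$$V_\mu(\pi)-V_\mu(\pi')=\mathbb E_{\mu,\pi}[R\mathbf 1_\Xi]-\mathbb E_{\mu,\pi'}[R\mathbf 1_\Xi],\qquad |V_\mu(\pi)-V_\mu(\pi')|\le H\Delta_P(\pi,\pi').\tag{1}$$

### 2.2 Incentivized Reinforcement Learning

The model $\mu$ is drawn once from a commonly known prior. In episode $k$, the principal recommends $\pi_k\in\Pi$ to a new agent and observes the trajectory. We write $D_k$ for the data from earlier episodes and $N_k(e)$ for the number of visits to $e$ in $D_k$. The agent knows $k$ and the algorithm, but not $D_k$.

**Definition 2.1 (Incentive compatibility).** An algorithm is *Bayesian incentive compatible* (BIC) if, for all $k$ and all $\pi,\pi'\in\Pi$,
$$\mathbb E\big[(V_\mu(\pi)-V_\mu(\pi'))\mathbf 1\{\pi_k=\pi\}\big]\ge0.$$

Agents follow the recommendations of a BIC algorithm. We make two assumptions on the prior.

**Assumption 2.2 (Reward independence).** The variables $P$ and $r_e$, $e\in\mathcal E$, are mutually independent.

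The law of $P$ is arbitrary, so transitions may be correlated across triples.

**Assumption 2.3 (Non-dominance).** With $r_{\min}:=\min_e\mathbb E[r_e]$, we have $\gamma:=\frac13\min_e\mathbb E[(r_{\min}-r_e)_+]>0$.

Note that $\gamma\le1/12$, since $\mathbb E[(\mathbb Er_e-r_e)_+]\le1/4$. Assumption 2.2 is the setting of the bound of Simchowitz and Slivkins (2024) quoted above. Assumption 2.3 is weaker than their condition $C>0$, which gives $\gamma\ge Cr_{\min}/6$.

**Objective:** An algorithm *$(\rho,n)$-traverses* the MDP if it visits every $\rho$-reachable triple at least $n$ times. We seek $K^*(\rho,n,\delta)$, the least number of episodes in which a BIC algorithm does so with probability at least $1-\delta$. This probability includes the draw of $\mu$.

Our benchmark involves a single episode and a principal who sees $\mu$.

**Definition 2.4 (Obedient scheme).** A *scheme* is a kernel $\varphi(\cdot\mid\mu)$ on $\Pi$. It is *obedient* if $\mathbb E[\varphi(\pi\mid\mu)(V_\mu(\pi)-V_\mu(\pi'))]\ge0$ for all $\pi,\pi'\in\Pi$. Its visit probabilities are $q^\mu_\varphi(e):=\sum_\pi\varphi(\pi\mid\mu)q^P_\pi(e)$.

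## 3 Algorithm Design

Given an obedient scheme $\varphi$ and a budget of $K$ episodes, we construct a BIC algorithm whose data cover whatever $\varphi$ visits. The warm-up phase (Section 3.1) achieves this on an exponentially rare event that is independent of $\mu$. It adapts the idea of Simchowitz and Slivkins (2024) of making well-explored triples look unrewarding. The growth phase (Section 3.2) enlarges this event geometrically, as Sellke and Slivkins (2021) do for one arm. Its new ingredients are a way to give every recommendation a strict margin and an update that prevents errors from compounding.

The parameters are
$$\ell=r_{\min}-\gamma,\quad n_0=\Big\lceil\frac1{4\gamma^2}\Big\rceil,\quad I=\lfloor\log_2K\rfloor+1,\quad\lambda=\frac{\gamma}{20dH},\quad p_g=\min\{1,(1+\lambda)^g\gamma^{2Id}\}.$$
Let $G$ be the first index with $p_G=1$ and let $M=\lfloor K/(G+1)\rfloor$, assumed positive for now. The analysis also uses
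$$L=\ln\frac{(d+1)(K+1)}\gamma,\qquad\Lambda=68SHL,\qquad\eta=\frac{10H\Lambda dL}{\gamma^3M}.$$

At the start, the principal draws independent uniform variables $U_e\in[0,1]$ for $e\in\mathcal E$. The events
$$F_g:=\{(\max\nolimits_eU_e)^d\le p_g\}$$
increase with $g$, are independent of $\mu$, and have probability $p_g$. To *exploit* means to recommend a maximizer of $\mathbb E[V_\mu(\pi)\mid D_k]$. We measure how poorly the data cover a policy by its *width*
$$W_k(P,\pi):=\frac1k+\sum_e\frac{q^P_\pi(e)}{N_k(e)+1},$$
which is nonincreasing in $k$. The term $1/k$ accounts for the initial distribution.

Both phases shift an agent's belief about a reward by sending a message with a probability that depends on that reward. Let $Z_e$ be the posterior mean of $r_e$ given the first $n_0$ rewards at $e$.

**Lemma 3.1 (Tilts).** *For every $e\in\mathcal E$ and $t\in[\ell,r_{\min}]$, there are functions $w_{e,t},\bar w_{e,t}:[0,1]\to[\gamma^2,1]$ with*
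$$\mathbb E[w_{e,t}(r_e)]=\mathbb E[\bar w_{e,t}(Z_e)]=\gamma,\qquad\mathbb E[r_ew_{e,t}(r_e)]=\mathbb E[r_e\bar w_{e,t}(Z_e)]=\gamma t.$$

The proof is in Appendix B.

### 3.1 Warm-up Phase

The *level* of $e$ is $i_k(e)=0$ if $N_k(e)<n_0$, and $i_k(e)=\lfloor\log_2N_k(e)\rfloor+1$ otherwise. Each level has a threshold $u_{e,i}$ and a bonus $b_{e,i}$:
$$u_{e,0}=1,\quad b_{e,0}=\mathbb E[r_e]-\ell;\qquad u_{e,i}=\gamma^{2(i-1)}\bar w_{e,\ell+b_{e,i}}(Z_e),\quad b_{e,i}=\gamma2^{-i}\quad(i\ge1).$$

> **Algorithm 1: Warm-up phase**
>
> For $k=1,\dots,M$:
> 1. If $U_e\le u_{e,i_k(e)}$ for all $e$, recommend a maximizer of $\mathbb E\big[\sum_eq^P_\pi(e)\,b_{e,i_k(e)}\mid D_k\big]$.
> 2. Otherwise, exploit.

An agent who is told the past transitions, and that the test in line 1 passed, assigns mean $\ell+b_{e,i_k(e)}$ to the reward of $e$. This agent therefore wants to maximize a count-based exploration bonus.

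**Lemma 3.2.** *Algorithm 1 is BIC. Moreover, let $\sigma$ be a random policy that is conditionally independent of the run given $\mu$. Then $\mathbb E[W_{M+1}(P,\sigma)\mid F_0]\le\eta$.*

The proof is in Appendix C.

### 3.2 Growth Phase

The obedience constraints of $\varphi$ may hold with equality, leaving no room for estimation error or exploration. We create room by resampling a single reward. The output $\sigma$ of $\varphi$ now serves only as a label. An *anchor map* $\psi:\Pi\to\Pi$ specifies the policy that each label should favor.

> **Subroutine** $\mathrm{Label}(\nu,\psi)$, for a model $\nu=(P,r)$
>
> 1. With probability $1/2$, set $J=0$. Otherwise, draw $J$ uniformly from $\mathcal E$.
> 2. If $J=0$, set $\nu'=\nu$. Otherwise, obtain $\nu'$ from $\nu$ by replacing $r_J$ with a fresh draw from its prior.
> 3. Draw the label $\sigma\sim\varphi(\cdot\mid\nu')$.
> 4. If $J=0$, accept with probability $\gamma$. If $J=(x,a,h)$, accept with probability $w_{J,t}(r_J)$, using the original $r_J$ and $t=\ell+\gamma\mathbf 1\{a=\psi(\sigma)(x,h)\}$.

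Let $\tilde\varphi(\cdot\mid\nu)$ be the law of $\sigma$ after line 3. It does not depend on $\psi$, and $\tilde\varphi\ge\varphi/2$. Let $\bar V_\sigma(\pi)$ be the posterior mean of $V_\mu(\pi)$ given that $\varphi(\cdot\mid\mu)$ outputs $\sigma$.

**Lemma 3.3 (Margin).** *Run $\mathrm{Label}(\nu,\psi)$ with $\nu$ drawn from the prior. Then $(P,\sigma)$ has the same law as under $\varphi$, and $\Pr[\mathrm{accept}\mid P,\sigma]=\gamma$. For every $\pi\in\Pi$,*
$$\mathbb E[V_\nu(\pi)-V_\nu(\psi(\sigma))\mid\sigma,\mathrm{accept}]\le\Big(1-\frac1{2d}\Big)\big(\bar V_\sigma(\pi)-\bar V_\sigma(\psi(\sigma))\big)-\frac\gamma{2d}\,\mathbb E[\Delta_P(\pi,\psi(\sigma))\mid\sigma].$$

The last term acts as a fine for leaving the anchor, although no money changes hands. The proof is in Appendix D.

The growth phase applies the subroutine to a posterior sample. For a map $\psi:\Pi\to\Pi$, define
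$$\mathcal W(k,g,\psi):=\mathbb E[W_k(P,\psi(\sigma))\mid F_g],$$
where $\sigma\sim\tilde\varphi(\cdot\mid\mu)$ is conditionally independent of the run given $\mu$.

> **Algorithm 2: Growth phase**
>
> Let $\psi_0$ be the identity. For rounds $g=1,\dots,G$:
> 1. For $k=gM+1,\dots,(g+1)M$:
>    - Draw $\hat\mu_k$ from the posterior given $D_k$ and run $\mathrm{Label}(\hat\mu_k,\psi_{g-1})$. Let $\sigma_k$ be the label and $\chi_k$ the indicator of acceptance.
>    - For each $\sigma\in\Pi$, let $f_k(\sigma)$ maximize $\mathbb E[V_\mu(\pi)\,\chi_k\,\mathbf 1_{F_g}\mathbf 1\{\sigma_k=\sigma\}]$ over $\pi\in\Pi$.
>    - If $F_g$ holds and $\chi_k=1$, recommend $f_k(\sigma_k)$. Otherwise, exploit.
> 2. Let $k_g$ minimize $\mathcal W(k,g,f_k)$ over the episodes of this round, and set $\psi_g=f_{k_g}$.
>
> Exploit in any remaining episodes.

The maps $f_k$ and $\psi_g$ are deterministic and can be computed recursively from the prior. The map $f_k$ is the agent's own best response to an accepted label. Thus the principal never insists on the anchor. It lets agents choose, learns about the policies they choose, and moves the anchor to those policies.

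## 4 Theoretical Guarantees

The sample complexity is expressed through the following quantity, which involves no learning.

**Definition 4.1.** The *persuasion rate* $\kappa(\rho,\delta)$ is the supremum of all $\kappa\in[0,1]$ for which some obedient scheme $\varphi$ satisfies
$$\Pr\nolimits_\mu\big[q^\mu_\varphi(e)\ge\kappa\text{ for every }\rho\text{-reachable }e\big]\ge1-\delta.$$

**Theorem 4.2.** *Let Assumptions 2.2 and 2.3 hold. For every obedient scheme $\varphi$ and every $K\ge1$, there is a BIC algorithm with*
$$\mathbb E\left[\sum_e\frac{q^\mu_\varphi(e)}{N_{K+1}(e)+1}\right]\le O\!\left(\frac{BL^7}K\right),\qquad B:=\frac{S^9A^7H^{15}}{\gamma^8}.$$

An omniscient principal who ran $\varphi$ independently in every episode would obtain the bound $d/K$. Not knowing the model therefore costs only a polynomial factor in this guarantee.

**Corollary 4.3.** *Let Assumptions 2.2 and 2.3 hold. For all $\rho,\delta\in(0,1]$ and $n\ge1$,*
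$$K^*(\rho,n,\delta)\le\tilde O\!\left(\frac B\delta\cdot\frac n{\kappa(\rho,\delta/2)}\right).$$

Designing an exploration algorithm thus reduces to designing a single obedient scheme. The next result gives examples. Let $r_{\max}=\max_e\mathbb E[r_e]$, and call the prior *two-sided* if
$$\gamma_+:=\min_e\mathbb E[(r_e-r_{\max})_+]>0.$$
For instance, $\gamma$ and $\gamma_+$ are bounded below by a constant whenever the reward priors come from a fixed finite family with full support on $[0,1]$.

**Proposition 4.4.** *Let Assumptions 2.2 and 2.3 hold, and let $\delta\in[0,1)$.*

1. *We always have $\kappa(\rho,\delta)\ge\frac\rho d(3\gamma)^{SAH}$.*
2. *For a two-sided prior, $\kappa(\rho,\delta)\ge\frac\rho d\,\gamma_+^H\big(1-(1-\gamma_+)^A\big)^{SH}$. The last factor is at least $1/2$ if $A\ge\ln(2SH)/\gamma_+$. It can be dropped if $P$ is almost surely deterministic.*
3. *If $P$ is known, let $v:=\min_e\sup_\varphi\mathbb E[q^\mu_\varphi(e)]$, over $\rho$-reachable $e$ and obedient $\varphi$. Then $\frac{\gamma^2v}{4d^2H}\le\kappa(\rho,\delta)\le\frac v{1-\delta}$.*

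**Remark 4.5.** By part 1, the logarithms hidden in Corollary 4.3 are polynomially bounded even when $\kappa$ is exponentially small. By part 2, two-sided priors with logarithmically many actions can be explored in time polynomial in $S$ and $A$ for any fixed horizon, whatever the prior on transitions. The earlier bound $C^{-SAH}$ is exponential in both. Additional actions help because they make it likely that every state offers some attractive action.

Complete proofs are in Appendices E and F. We outline the main argument next.

### 4.1 Proof Sketch of Theorem 4.2

For maps $\psi,\psi':\Pi\to\Pi$ and $\sigma\sim\varphi(\cdot\mid\mu)$, define
$$\Psi(\psi):=\mathbb E[V_\mu(\psi(\sigma))],\qquad\mathrm{dist}(\psi,\psi'):=\mathbb E[\Delta_P(\psi(\sigma),\psi'(\sigma))].$$
Obedience says exactly that the identity $\psi_0$ maximizes $\Psi$.

**Lemma 4.6.** *Algorithm 2 is BIC, and for every $g\in[G]$:*

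1. $\mathcal W(k,g,\psi_g)\le\eta$ *for all $k\ge k_g$.*
2. $\displaystyle\frac\gamma{4d}\,\mathrm{dist}(\psi_g,\psi_{g-1})\le\Big(1-\frac1{2d}\Big)\big(\Psi(\psi_g)-\Psi(\psi_{g-1})\big)+\frac{80dH^2\Lambda\eta}{\gamma^2}.$

Part 1 holds because the principal learns about whatever the agents play. For part 2, we compare the agent's response with the anchor, which produces three terms.

**Term (i):** Under the posterior sample, Lemma 3.3 charges a fine proportional to the distance between the two policies.

**Term (ii):** On $F_{g-1}$, the data cover both policies. Passing from the posterior sample to the true model costs a small multiple of the distance, plus a term of order $\eta$.

**Term (iii):** On $F_g\setminus F_{g-1}$, the anchor may be unexplored. This event has relative probability at most $\lambda$, so it also costs a small multiple of the distance, plus a term of order $\eta$.

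Part 2 has the form of the progress inequality of a proximal point method (Rockafellar, 1976): the anchor can move only by increasing $\Psi$, up to a small error. Since it starts at a maximizer of $\Psi$, its total movement is bounded by the sum of these errors.

## 5 Lower Bound

The persuasion rate also bounds the sample complexity from below.

**Theorem 5.1.** *For every prior and every $\delta\in(0,1/2)$,*
$$K^*(\rho,n,\delta)\ge\frac n{2\kappa(\rho,2\delta)},$$
*provided some triple is $\rho$-reachable almost surely. This holds even if the principal is told $\mu$.*

Together with Corollary 4.3, this gives a direct comparison. If any BIC algorithm traverses in $K_0$ episodes with failure probability $\delta\le1/4$, ours does so in $\tilde O(BK_0/\delta)$ episodes with failure probability $4\delta$. When $P$ is known, Proposition 4.4 removes the change in confidence level, and $K^*$ equals $n/v$ up to a polynomial factor.

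The exponents in Proposition 4.4 cannot be improved.

**Proposition 5.2.** *Let $S$ be even, $A\ge2$ and $H\ge10$. There are priors with known transitions, satisfying Assumption 2.2 and with $\gamma=1/96$, for which $K^*(1,1,1/4)$ is at least a constant times:*

1. $\exp(SA(H-1)/256)$;
2. $\exp(S(H-1)/128)$, *with $\gamma_+=1/32$ and $A=2$;*
3. $\exp(9H/64)$, *with $\gamma_+=1/32$, deterministic transitions and any $A$.*

Both results are proved in Appendix G. The examples follow the pattern of exponential lower bounds for bandits and semi-bandits (Sellke and Slivkins, 2021; Sellke, 2023).

Assumption 2.3 cannot be dropped from Corollary 4.3. Take two arms with $r_1=1/2$ and $r_2\in\{0,1\}$ of mean $2/5$. No BIC algorithm ever tries arm 2, because its first recommendation would be independent of $r_2$. Yet the scheme that recommends the better arm with probability $3/4$ is obedient, so $\kappa(1,0)\ge1/4$.

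## 6 Discussion and Conclusion

For independent, non-dominant rewards, incentivized exploration of an unknown MDP is as hard as persuading agents to explore a known one, up to a polynomial factor. Any exponential cost is thus a cost of persuasion.

Our results concern the number of episodes, and the algorithm is not computationally efficient. We have not optimized the polynomial $B$. Our dependence on $1/\delta$ is linear, whereas that of Simchowitz and Slivkins (2024) is logarithmic. Correlated rewards and agents who use history-dependent policies remain open, since Lemma 3.3 relies on independence and on Markov policies.

## A Comparison of Sample Complexity Bounds

**Table 1.** Episodes needed to traverse the MDP. Polynomial factors are omitted, and $\gamma$ and $\gamma_+$ are treated as constants. The last three lower bounds are worst-case over their class.

| Prior | Simchowitz and Slivkins (2024) | This work | Lower bound |
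|---|---|---|---|
| Each given prior | $C^{-SAH}$ | $1/\kappa(\rho,\delta/2)$ | $1/\kappa(\rho,2\delta)$ |
| Worst case | $C^{-SAH}$ | $\exp(O(SAH))$ | $\exp(\Omega(SAH))$ |
| Two-sided | $C^{-SAH}$ | $\exp(O(SH))$ | $\exp(\Omega(SH))$ |
| Two-sided, with $A\ge\ln(2SH)/\gamma_+$ or deterministic $P$ | $C^{-SAH}$ | $\exp(O(H))$ | $\exp(\Omega(H))$ |

## B Auxiliary Lemmas

We treat the initial state as the outcome of an extra index $e_0$, visited once per episode at step $0$. The outcome law $p^\mu_e$ of each of the $d+1$ indices has at most $2S$ values. Given $\mu$, we generate independent i.i.d. tapes of rewards and next states for each index, and the $j$-th visit reads the $j$-th entries.

Three standard facts are used throughout. Let $F$ be any event of positive probability determined by $(U_e)_e$.

**(a)** The principal's random draws depend on $\mu$ only through the data, so conditioning on them does not change the posterior given $D_k$. Exploiting on an event determined by these draws and $D_k$ therefore contributes a nonnegative amount to each inequality of Definition 2.1.

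**(b)** If $\hat\mu=(\hat P,\hat r)$ is a fresh posterior sample, then $(\hat\mu,D_k)$ and $(\mu,D_k)$ have the same law given $F$ (Osband et al., 2013). In particular, $\hat\mu$ follows the prior and is independent of $(U_e)_e$.

**(c)** The $j$-th visit to an index contributes $1/j$ to the realized width. Hence
$$\sum_{k\le K}\mathbb E[W_k(P,\pi_k)\mid F]\le(d+1)(1+\ln K)\le2dL.\tag{2}$$

**Proof of Lemma 3.1.** Suppose that $Z\in[0,1]$ satisfies $\mathbb EZ\ge t$ and $\mathbb E(t-Z)_+\ge\beta>0$. Then $\theta:=\mathbb E(t-Z)_+/\mathbb E(Z-t)_+$ lies in $[\beta,1]$, and
$$w^0(z):=\mathbf 1\{z\le t\}+\theta\,\mathbf 1\{z>t\}\in[\beta,1]\quad\text{satisfies}\quad\mathbb E[(Z-t)w^0(Z)]=0.\tag{3}$$
For $\beta=\gamma$, the function $w=\gamma w^0/\mathbb E[w^0(Z)]$ takes values in $[\gamma^2,1]$. It has $\mathbb E[w(Z)]=\gamma$ and $\mathbb E[Zw(Z)]=\gamma t$.

This applies to $Z=r_e$, because $\mathbb E(t-r_e)_+\ge3\gamma-\gamma$. It also applies to $Z=Z_e$. The posterior mean has no larger mean squared error than the sample mean, so $\mathbb E|Z_e-r_e|\le1/(2\sqrt{n_0})\le\gamma$ and $\mathbb E(t-Z_e)_+\ge\gamma$. Finally, $\mathbb E[r_e\bar w_{e,t}(Z_e)]=\mathbb E[Z_e\bar w_{e,t}(Z_e)]$ by the tower property. ∎

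The next inequality is a standard multiplicative change of measure (see, e.g., Foster et al., 2021).

**Lemma B.1.** *For distributions $p,p'$, a function $0\le Y\le y_{\max}$ and $\theta\in(0,1]$,*
$$|\mathbb E_pY-\mathbb E_{p'}Y|\le\theta\,\mathbb E_{p'}Y+\frac{2y_{\max}}\theta\mathrm{Hel}^2(p,p').$$

**Proof.** With $s=\sqrt p-\sqrt{p'}$, we have $|p-p'|\le2\sqrt{p'}|s|+s^2\le\theta p'+(1+1/\theta)s^2$ pointwise. Multiply by $Y$ and sum. ∎

Let $\mathrm{Hel}^2_\pi$ denote the squared Hellinger distance between the trajectory laws of $\pi$ under $\mu$ and $\hat\mu$, rewards included.

**Lemma B.2.** *Let $k\le K$, let $\hat\mu$ be a posterior sample given $D_k$, and let $\pi$ be any random policy. With all expectations conditional on $F$,*
$$\mathbb E[\mathrm{Hel}^2_\pi]\le\Lambda\min\{\mathbb EW_k(P,\pi),\ \mathbb EW_k(\hat P,\pi)\},\qquad\mathbb EW_k(\hat P,\pi)\le5H\Lambda\,\mathbb EW_k(P,\pi).$$

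**Proof.** The empirical law $\bar p$ of $N$ independent samples from a law $p$ on $m$ points satisfies $\Pr[\mathrm{KL}(\bar p\|p)>z]\le(N+1)^m\exp(-Nz)$ (Cover and Thomas, 2006, Theorem 11.2.1). Also, $\mathrm{Hel}^2\le\mathrm{KL}$.

Call a model $\nu$ *plausible* if $\mathrm{Hel}^2(\bar p_e,p^\nu_e)\le4SL/N_k(e)$ at every visited index, where $\bar p_e$ is the empirical law in $D_k$. Take a union bound over indices and tape lengths. The model $\mu$ is implausible with probability at most
$$(d+1)K(K+1)^{2S}\exp(-4SL)\le\frac1{K+1}.$$
By (b), the same holds for $\hat\mu$.

If both models are plausible, the triangle inequality gives $\mathrm{Hel}^2(p^\mu_e,p^{\hat\mu}_e)\le32SL/(N_k(e)+1)$. This bound is trivial for unvisited indices. Let $Q_j$ be the trajectory law of $\pi$ that uses $\mu$ at steps $0,\dots,j-1$ and $\hat\mu$ afterwards. If $e_j$ is the index visited at step $j$, then
$$\mathrm{Hel}^2(Q_j,Q_{j+1})=\mathbb E_{\mu,\pi}\big[\mathrm{Hel}^2(p^\mu_{e_j},p^{\hat\mu}_{e_j})\big].$$
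The triangle and Cauchy–Schwarz inequalities yield
$$\mathrm{Hel}^2_\pi\le(H+1)\sum_{j=0}^H\mathrm{Hel}^2(Q_j,Q_{j+1})\le64SHL\,W_k(P,\pi).$$
By symmetry, this also holds with $\hat P$. The implausible cases add at most $4/(K+1)$ in expectation, and $W_k\ge1/(K+1)$. This proves the first claim.

The realized width of a trajectory is at most $2H$. Lemma B.1 with $\theta=1$ thus gives $W_k(\hat P,\pi)\le2W_k(P,\pi)+4H\,\mathrm{Hel}^2_\pi$, and the second claim follows. ∎

## C Proof of Lemma 3.2

**Step 1: The forced run.** Consider the run on the same tapes that always makes the recommendation of line 1. Let $T_k$ be its record of states and actions before episode $k$. By Assumption 2.2, the posterior of $P$ depends on the data only through $T_k$, and so does the recommendation. Hence $(P,T_k)$ is independent of $r$, the reward tapes and $(U_e)_e$.

Let $\mathcal A_k$ be the event that the test passes at the levels given by $T_k$. Levels never decrease, and $u_{e,i+1}\le\gamma^{2i}\le u_{e,i}$. A run that fails the test once therefore fails it ever after. By induction, the actual run passes the test in episode $k$ exactly on $\mathcal A_k$, and on this event the two runs agree through episode $k$. Levels are at most $I$, so $F_0\subseteq\mathcal A_k$ for all $k\le M$.

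**Step 2: Incentives.** Given $(P,T_k)$, the event $\mathcal A_k$ is an intersection of independent events, one per triple. Its probability depends only on $T_k$, so conditioning on it does not change the posterior of $P$. By Lemma 3.1,
$$\mathbb E[r_e\mid P,T_k,\mathcal A_k]=\ell+b_{e,i_k(e)}.$$
Since $\sum_eq^P_\pi(e)=H$,
$$\mathbb E[V_\mu(\pi)\mid T_k,\mathcal A_k]=H\ell+\mathbb E\Big[\sum_eq^P_\pi(e)b_{e,i_k(e)}\Bigm|T_k\Big].$$
Line 1 maximizes this expression. Together with (a), this proves that Algorithm 1 is BIC.

**Step 3: Width.** Conditionally on $F_0$, the run has the law of the forced run, in which we now take all expectations. The definitions give
$$\frac\gamma{2(N_k(e)+1)}\le b_{e,i_k(e)}\le\frac{n_0}{N_k(e)+1}.$$
Since $2n_0/\gamma\le\gamma^{-3}$, every $\pi\in\Pi$ satisfies
$$\mathbb E[W_k(P,\pi)\mid T_k]\le\gamma^{-3}\,\mathbb E[W_k(P,\pi_k)\mid T_k].\tag{4}$$

Draw a posterior sample $\hat\mu$ given $D_k$, and draw $\hat\sigma$ from $\hat\mu$ as $\sigma$ is drawn from $\mu$. By Step 1, $\hat\sigma$ and $P$ are conditionally independent given $T_k$. Using (b), Lemma B.2 and (4) in turn,
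$$\mathbb EW_k(P,\sigma)=\mathbb EW_k(\hat P,\hat\sigma)\le5H\Lambda\,\mathbb EW_k(P,\hat\sigma)\le5H\Lambda\gamma^{-3}\,\mathbb EW_k(P,\pi_k).$$
Average over $k\in[M]$, and apply (2) and $W_{M+1}\le W_k$. The resulting bound is $\eta$. ∎

## D Proofs of Lemmas 3.3 and 4.6

**Proof of Lemma 3.3.** Write $\nu'=(P,r')$. By Assumption 2.2, $\nu'$ follows the prior for every value of $J$. Thus $(\nu',\sigma)$ is independent of $J$ and has the joint law given by $\varphi$. Given $J=e$, the original reward $r_e$ is independent of $(\nu',\sigma)$.

Lemma 3.1 now gives $\Pr[\mathrm{accept}\mid J,\nu',\sigma]=\gamma$. Acceptance therefore leaves the law of $(J,\nu',\sigma)$ unchanged. Since $r_e=r'_e$ unless $J=e$, for $e=(x,a,h)$ we have
$$\mathbb E[r_e\mid\nu',\sigma,\mathrm{accept}]=\Big(1-\frac1{2d}\Big)r'_e+\frac1{2d}\big(\ell+\gamma-\gamma\mathbf 1\{a\ne\psi(\sigma)(x,h)\}\big).$$
Multiply by $q^P_\pi(e)-q^P_{\psi(\sigma)}(e)$ and sum over $e$. The constant $\ell+\gamma$ cancels. The indicators sum to the expected number of stages in which $\pi$ departs from $\psi(\sigma)$, which is at least $\Delta_P(\pi,\psi(\sigma))$. Averaging over $\nu'$ given $\sigma$ completes the proof. ∎

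**Proof of Lemma 4.6.** Each event $F_g\cap\{\chi_k=1,\sigma_k=\sigma\}$ contributes a nonnegative amount to the inequalities of Definition 2.1, by the choice of $f_k(\sigma)$. Fact (a) covers the remaining event, so Algorithm 2 is BIC. Below, expectations are conditional on $F_g$ unless stated otherwise.

**Step 1: Proof of part 1.** Let $k$ belong to round $g$. By (b), for every $g'$ and $\psi$,
$$\mathcal W(k,g',\psi)=\mathbb E[W_k(\hat P_k,\psi(\sigma_k))\mid F_{g'}].\tag{5}$$
Acceptance has probability at least $\gamma^2$ given all earlier draws. With Lemma B.2, this gives
$$\mathbb EW_k(P,\pi_k)\ge\gamma^2\,\mathbb EW_k(P,f_k(\sigma_k))\ge\frac{\gamma^2}{5H\Lambda}\mathcal W(k,g,f_k).$$
Sum over the $M$ episodes of the round and apply (2). The smallest term satisfies $\mathcal W(k_g,g,\psi_g)\le\eta$. Monotonicity of the width proves part 1.

**Step 2: Hellinger errors.** Fix $k=k_g$. Abbreviate $\hat\mu=\hat\mu_k$, $\chi=\chi_k$, $\pi=\psi_g(\sigma_k)$ and $\pi'=\psi_{g-1}(\sigma_k)$.

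We have $\mathcal W(k,g-1,\psi_{g-1})\le\eta$. This follows from Step 1 if $g\ge2$, and from Lemma 3.2 if $g=1$. Lemma B.2 and (5) give
$$\mathbb E[\mathrm{Hel}^2_\pi]\le\Lambda\eta,\qquad\mathbb E[\mathrm{Hel}^2_{\pi'}\mathbf 1_{F_{g-1}}]\le\mathbb E[\mathrm{Hel}^2_{\pi'}\mid F_{g-1}]\le\Lambda\eta.\tag{6}$$

**Step 3: From the true model to the posterior sample.** Set
$$X=V_\mu(\pi)-V_\mu(\pi'),\qquad\hat X=V_{\hat\mu}(\pi)-V_{\hat\mu}(\pi'),\qquad\hat\Delta=\Delta_{\hat P}(\pi,\pi').$$
Under $\hat\mu$ and either policy, the variable $R\mathbf 1_\Xi\in[0,H]$ has mean at most $H\hat\Delta$. Applying Lemma B.1 with $\theta=\lambda$ to both terms in (1) gives
$$X\le\hat X+2\lambda H\hat\Delta+\frac{2H}\lambda\big(\mathrm{Hel}^2_\pi+\mathrm{Hel}^2_{\pi'}\big).\tag{7}$$

We also need a bound that does not involve $\mathrm{Hel}^2_{\pi'}$. Lemma B.1, applied to $\mathbf 1_\Xi$ under $\pi$ with $\theta=1$, gives $\Delta_P(\pi,\pi')\le2\hat\Delta+2\,\mathrm{Hel}^2_\pi$. By (1), $X\le H\Delta_P(\pi,\pi')$ and $\hat X\ge-H\hat\Delta$. Therefore
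$$X\le\hat X+3H\hat\Delta+2H\,\mathrm{Hel}^2_\pi.\tag{8}$$

**Step 4: Proof of part 2.** Since $\psi_g=f_k$ is a best response, $\mathbb E[\chi X]\ge0$. Use (7) on $F_{g-1}$ and (8) on its complement, and then apply (6):
$$0\le\mathbb E[\chi\hat X]+2\lambda H\,\mathbb E[\chi\hat\Delta]+3H\,\mathbb E[\chi\hat\Delta\mathbf 1_{F_g\setminus F_{g-1}}]+\frac{4H\Lambda\eta}\lambda.\tag{9}$$

Write $z=\mathrm{dist}(\psi_g,\psi_{g-1})$. By (b), $(\hat\mu,\sigma_k,\chi)$ is independent of $(U_e)_e$ and $\hat\mu$ follows the prior. Lemma 3.3 thus yields $\mathbb E[\chi\hat\Delta]=\gamma z$ and
$$\mathbb E[\chi\hat X]\le\gamma\Big[\Big(1-\frac1{2d}\Big)\big(\Psi(\psi_g)-\Psi(\psi_{g-1})\big)-\frac\gamma{2d}z\Big].$$
Since $\Pr[F_g\setminus F_{g-1}\mid F_g]\le\lambda$, the same independence bounds the third expectation in (9) by $\lambda\gamma z$. Substitute into (9) and divide by $\gamma$. The identities $5\lambda H=\gamma/(4d)$ and $4H/(\lambda\gamma)=80dH^2/\gamma^2$ give part 2. ∎

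## E Proofs of Theorem 4.2 and Corollary 4.3

**Proof of Theorem 4.2.** The number of rounds is
$$G=\Big\lceil\frac{2Id\ln(1/\gamma)}{\ln(1+\lambda)}\Big\rceil=O\Big(\frac{d^2HL^2}\gamma\Big).$$
If $K\le G$, always exploit. The claim then holds because its left-hand side is at most $H$.

Otherwise, $M\ge K/(4G)$. Run Algorithms 1 and 2, which are BIC by Lemmas 3.2 and 4.6. Sum part 2 of Lemma 4.6 over $g$. The value terms telescope to a positive multiple of $\Psi(\psi_G)-\Psi(\psi_0)$, which is nonpositive by obedience. The triangle inequality gives
$$\mathrm{dist}(\psi_G,\psi_0)\le\frac{320\,Gd^2H^2\Lambda\eta}{\gamma^3}.$$

Let $\sigma\sim\varphi(\cdot\mid\mu)$ be conditionally independent of the run given $\mu$. Since $\varphi\le2\tilde\varphi$ and $\Pr[F_G]=1$, part 1 of Lemma 4.6 gives $\mathbb EW_{K+1}(P,\psi_G(\sigma))\le2\eta$. Moreover, $|W_k(P,\pi)-W_k(P,\pi')|\le H\Delta_P(\pi,\pi')$ for all policies. Hence
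$$\mathbb E\Big[\sum_e\frac{q^\mu_\varphi(e)}{N_{K+1}(e)+1}\Big]\le\mathbb EW_{K+1}(P,\sigma)\le2\eta+H\,\mathrm{dist}(\psi_G,\psi_0)=O\Big(\frac{G^2d^3S^2H^6L^3}{\gamma^6K}\Big).$$
Substituting the bound on $G$ gives $O(d^7S^2H^8L^7/(\gamma^8K))=O(BL^7/K)$. ∎

**Proof of Corollary 4.3.** Write $\kappa=\kappa(\rho,\delta/2)$, which is positive by Proposition 4.4. Choose an obedient $\varphi$ such that, outside a set of models of probability at most $\delta/2$, every $\rho$-reachable $e$ has $q^\mu_\varphi(e)\ge\kappa/2$.

If $\mu$ lies outside this set and traversal fails, the sum in Theorem 4.2 is at least $\kappa/(2n)$. By Markov's inequality, the failure probability is at most $\delta/2+O(nBL^7/(\kappa K))$. This is at most $\delta$ for some $K=\tilde O(Bn/(\delta\kappa))$. ∎

## F Proof of Proposition 4.4

In every case not specified below, the scheme recommends an optimal policy of $\mu$. Such cases contribute nonnegatively to the obedience inequalities. In parts 1 and 2, the scheme first draws a target $e$ uniformly from $\mathcal E$, and $\pi^e$ denotes a maximizer of $q^P_\pi(e)$.

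**Part 1.** For each triple $j$, apply (3) with $Z=r_j$, $t=r_{\min}$ and $\beta=3\gamma$, and toss a coin with heads probability $w^0(r_j)$. If all coins show heads, recommend $\pi^e$.

Given $P$, $e$ and this event, every reward has mean $r_{\min}$. All policies tie, so the scheme is obedient. For every $\mu$, the event has probability at least $(3\gamma)^d$, which proves the bound.

**Part 2.** Apply (3) with $Z=1-r_j$, $t=1-r_{\max}$ and $\beta=\gamma_+$. Given any $\mu$, the resulting coins are independent, and each shows heads with probability at least $\gamma_+$. The mean of $r_j$ is $r_{\max}$ given heads, and hence at most $r_{\max}$ given tails.

Suppose that every pair $(x,h)$ has an action with heads. At each pair, recommend the action of $\pi^e$ if it has heads, and the first action with heads otherwise. Given $P$, $e$ and the coins, this policy has value $Hr_{\max}$, which is maximal. The scheme is therefore obedient.

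Fix $\mu$ and a path along which $\pi^e$ reaches $e$. With probability at least $\gamma_+^H(1-(1-\gamma_+)^A)^{SH}$, all actions on this path have heads and every other pair has some action with heads. The recommendation then agrees with $\pi^e$ along the path. Summing over paths proves the bound. If $A\ge\ln(2SH)/\gamma_+$, then $(1-\gamma_+)^A\le1/(2SH)$, so the last factor is at least $1/2$.

If $P$ is deterministic, toss coins only for the $H$ triples on the path of $\pi^e$, and recommend $\pi^e$ if all show heads. Its conditional value is again the maximal value $Hr_{\max}$.

**Part 3.** A scheme that attains $\kappa$ in Definition 4.1 has $\mathbb E[q^\mu_\varphi(e)]\ge(1-\delta)\kappa$ for every reachable $e$. This gives the upper bound.

For the lower bound, fix $v'<v$. Mixtures of obedient schemes are obedient. Mixing one scheme per reachable triple therefore gives an obedient $\varphi$ with $\mathbb E[q^\mu_\varphi(e)]\ge v'/d$ for all reachable $e$. Define a new scheme with two disjoint branches:

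- With probability $1/2$, run $\mathrm{Label}(\mu,\mathrm{id})$ and recommend the label if it is accepted.
- With probability $\gamma^2/(4dH)$, recommend a draw from the marginal law of the label, independent of $\mu$.

By Lemma 3.3, obedience of $\varphi$ and (1), the total gain on these branches from replacing a recommendation $\sigma$ with $\pi$ is at most
$$\Pr[\sigma]\,\Delta_P(\pi,\sigma)\Big(-\frac\gamma2\cdot\frac\gamma{2d}+\frac{\gamma^2}{4dH}\cdot H\Big)=0.$$
The new scheme is thus obedient. For every $\mu$, its second branch visits each reachable triple with probability at least $\gamma^2v'/(4d^2H)$. Let $v'\uparrow v$. ∎

## G Proofs of Theorem 5.1 and Proposition 5.2

**Proof of Theorem 5.1.** Suppose that a BIC algorithm, possibly with access to $\mu$, traverses in $K$ episodes with probability at least $1-\delta$. Define
$$\varphi(\pi\mid\mu):=\frac1K\sum_{k=1}^K\Pr[\pi_k=\pi\mid\mu].$$
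Averaging the BIC inequalities shows that $\varphi$ is obedient. Also, $\mathbb E[N_{K+1}(e)\mid\mu]=Kq^\mu_\varphi(e)$.

By Markov's inequality, with probability at least $1-2\delta$ over $\mu$, traversal has conditional probability at least $1/2$. For these models, $q^\mu_\varphi(e)\ge n/(2K)$ for every $\rho$-reachable $e$. Hence $\kappa(\rho,2\delta)\ge n/(2K)$. ∎

**Proof of Proposition 5.2.** Fix a 1-reachable triple $e$, and let $\Pi_e$ be the set of policies that visit it with positive probability. Suppose that, outside an event of probability $p$, the average value of some fixed distribution over policies exceeds $\max_{\pi\in\Pi_e}V_\mu(\pi)$ by at least $H/16$.

If an obedient scheme recommends a policy in $\Pi_e$ with probability $\alpha$, then $(\alpha-p)H/16-pH\le0$. Thus $\alpha\le17p$ and $\kappa(1,1/2)\le34p$. Theorem 5.1 gives
$$K^*(1,1,1/4)\ge\frac1{68p}.$$
It remains to construct instances with small $p$. In each of them, the initial state is $1$, and every mean reward not otherwise specified is uniform on $\{0,1\}$. The stated values of $\gamma$ and $\gamma_+$ follow by direct computation.

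**Instance 1.** Split the states into a left and a right half. At stage 1, action 1 leads to a uniform left state, and every other action leads to a uniform right state. Afterwards, the next state is uniform in the current half. Left triples at stages $h\ge2$ have mean rewards uniform on $[0,1/4]$.

Take $e=(1,1,1)$, and compare with a uniformly random policy whose first action is 2. Consider the $SA(H-1)/2$ right rewards at stages $h\ge2$. By Hoeffding's inequality, their average is at least $7/16$ except with probability $p\le\exp(-SA(H-1)/256)$. The value gap is then at least
$$\tfrac7{16}(H-1)-1-\tfrac14(H-1)\ge\tfrac H{16}.$$

**Instance 2.** Use the same transitions, target and comparator with $A=2$. Give the left triples at stages $h\ge2$ Bernoulli$(1/16)$ mean rewards. The $S(H-1)/2$ variables $\max_ar_{(x,a,h)}$ on the left are independent, with mean at most $1/8$. Their average exceeds $1/4$ with probability at most $\exp(-S(H-1)/64)$. The same gap therefore holds with $p\le2\exp(-S(H-1)/128)$.

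**Instance 3.** In state 1, action 1 stays in place. All other transitions lead to state 2. The triples $(1,1,h)$ have Bernoulli$(1/16)$ mean rewards.

Take $e=(1,1,H)$, so that every policy in $\Pi_e$ plays action 1 throughout its trajectory. Compare with the policy that always plays action 2. The gap has mean $7H/16$ and is a sum of $2H$ independent variables, each confined to an interval of length one. Hoeffding's inequality gives $p\le\exp(-9H/64)$. ∎
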